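# A SHORT PROOF OF THE CONJUGATE PROJECTOR THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stewart's analysis of conjugate direction methods rests on a description of the product $(I-P_k)\cdots(I-P_1)$, where the $P_i$ are projectors satisfying $P_iP_j=0$ for $i<j$. This description is obtained here from a single observation: each projector restricts to the common null space of its predecessors. The proof is valid in any vector space. The characterizations of the errors and residuals follow, as does finite termination, with the block and least squares cases included.

## 1. Introduction

This note gives a short proof of the main theorem in Stewart's theory [7] of conjugate direction methods for the system

$$Ax=b. \tag{1.1}$$

Each step of such a method multiplies the error by a matrix $I-P_j$, where $P_j$ is a projector and $P_iP_j=0$ for $i<j$. The theorem [7, Theorem 2.6] asserts that for any such projectors, whatever their ranks, the sum of the ranges is direct and the product

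$$T=(I-P_k)\cdots(I-P_2)(I-P_1) \tag{1.2}$$

is the projector along that sum onto the intersection of the null spaces.

The methods go back to Fox, Huskey, and Wilkinson [2], Hestenes and Stiefel [3], and Householder [4]. For positive definite $A$ it is standard to expand the initial error in the conjugate directions and to note that each step removes one term (see, e.g., Shewchuk [6, §7]). Stewart makes an equivalent remark about his more general iteration when he interprets it as the solution of a triangular system. For the projector theorem, however, he establishes the idempotence of $T$, its range, its null space, and the directness of the sum by four separate arguments.

Such products have also been studied in other settings. Feshchenko [1, §2.1] records the theorem for Banach spaces, apart from the assertion about the null spaces, as a widely used observation obtained by combining the projectors two at a time. Korporal and Regensburger [5, §4] use splittings of subspaces to decide when a product of two projectors is a projector.

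Our proof borrows the classical picture of removing one component at a time. The point is that no basis is needed for it. Restriction of the projectors produces the components, and the whole theorem can then be read off.

The proof and its consequences for (1.1) are given in §2. In §3 it is compared with the other proofs known to us. The simplification we claim concerns the projector theorem; termination by itself already has very short proofs. We do not discuss the construction of conjugate directions [7, §3], which is independent of the theorem.

We write $\mathcal R(B)$ and $\mathcal N(B)$ for the range and null space of $B$, and $B^H$ for its conjugate transpose. A projector on a vector space $\mathcal X$ is a linear map $P:\mathcal X\to\mathcal X$ with $P^2=P$. It fixes its range, and

$$\mathcal X=\mathcal R(P)\oplus\mathcal N(P). \tag{1.3}$$

Indeed $w=Pw+(I-P)w$ splits $w$ in this way, and any such splitting $w=y+z$ has $y=Pw$. We say that $P$ projects onto $\mathcal R(P)$ along $\mathcal N(P)$. The main proof uses nothing else.

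## 2. Conjugacy

The square, rectangular, and block iterations of [7] can be treated together. Let $A,V\in\mathbb C^{m\times n}$ and $U\in\mathbb C^{n\times n}$, and partition

$$U=(U_1,\ldots,U_s),\qquad V=(V_1,\ldots,V_s),$$

where $U_j$ and $V_j$ have the same number of columns. We denote the first $k$ blocks of $U$ by $U^{|k}$ and the remaining blocks by $U^{s-k|}$, and likewise for $V$.

**Definition 2.1.** The pair $(U,V)$ is *$A$-conjugate* if each $V_j^HAU_j$ is nonsingular and $V_i^HAU_j=0$ for $i<j$.

For such a pair $V^HAU$ is block lower triangular and nonsingular. Its square factor $V^HA$ is therefore nonsingular, and for each $b\in\mathbb C^m$ there is a unique $x$ with

$$V^HAx=V^Hb. \tag{2.1}$$

If $m=n$, then $V$ and $A$ are nonsingular and $x$ is the solution of (1.1). Stewart's basic case is that of $m=n$ and blocks with one column each.

**Algorithm 2.2.** Let $(U,V)$ be $A$-conjugate, let $x_0\in\mathbb C^n$, and put $G_j=(V_j^HAU_j)^{-1}V_j^H$.

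1) For $j=1,2,\ldots,s$
   1) $r_{j-1}=b-Ax_{j-1}$
   2) $x_j=x_{j-1}+U_jG_jr_{j-1}$.

**Theorem 2.3** [7, Theorem 2.3]. *Algorithm 2.2 ends with $x_s=x$. In particular, if $m=n$ then $Ax_s=b$.*

This will follow from a description of all the errors $e_j=x-x_j$. By (2.1) we have $G_jr_{j-1}=G_jAe_{j-1}$. Hence the errors and the residuals $r_j=b-Ax_j$ satisfy

$$e_j=(I-P_j)e_{j-1},\qquad r_j=(I-Q_j)r_{j-1}, \tag{2.2}$$

where

$$P_j=U_j(G_jA),\qquad Q_j=(AU_j)G_j.$$

Whenever $CB=I$, the matrix $BC$ is the projector onto $\mathcal R(B)$ along $\mathcal N(C)$, because $(BC)B=B$ and $C(BC)=C$. Since $G_jAU_j=I$, both $P_j$ and $Q_j$ are projectors, with

$$
\begin{aligned}
\mathcal R(P_j)&=\mathcal R(U_j), &\qquad \mathcal N(P_j)&=\mathcal N(V_j^HA),\\
\mathcal R(Q_j)&=\mathcal R(AU_j), & \mathcal N(Q_j)&=\mathcal N(V_j^H).
\end{aligned}
\tag{2.3}
$$

For $i<j$ the products $P_iP_j$ and $Q_iQ_j$ contain the factor $G_iAU_j=0$. Thus both sequences satisfy the following definition of Stewart's.

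**Definition 2.4.** Projectors $P_1,P_2,\ldots$ on a vector space are *conjugate* if $P_iP_j=0$ whenever $i<j$.

In the main theorem the conjugate projectors are arbitrary.

**Theorem 2.5** [7, Theorem 2.6]. *Let $P_1,\ldots,P_k$ be conjugate projectors on a vector space $\mathcal X$. Put $\mathcal K_0=\mathcal X$ and $\mathcal K_j=\mathcal N(P_1)\cap\cdots\cap\mathcal N(P_j)$. Then*

$$\mathcal X=\mathcal R(P_1)\oplus\cdots\oplus\mathcal R(P_k)\oplus\mathcal K_k, \tag{2.4}$$

*and*

$$(I-P_k)\cdots(I-P_1)=I-\tilde P_k,$$

*where $\tilde P_k$ is the projector onto $\mathcal R(P_1)\oplus\cdots\oplus\mathcal R(P_k)$ along $\mathcal K_k$.*

**Proof.** Conjugacy says that $\mathcal R(P_j)\subset\mathcal K_{j-1}$. Hence $P_j$ restricts to a projector on $\mathcal K_{j-1}$, with the same range and with null space $\mathcal K_j$. By (1.3),

$$\mathcal K_{j-1}=\mathcal R(P_j)\oplus\mathcal K_j, \tag{2.5}$$

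and on this space $I-P_j$ deletes the first component and keeps the second. Substituting (2.5) for $j=1,\ldots,k$ gives (2.4), and the factors $I-P_1,\ldots,I-P_k$ delete the first $k$ components in turn, leaving the one in $\mathcal K_k$. ∎

We now apply the theorem to the two recurrences (2.2).

**Theorem 2.6** [7, Theorem 2.7]. *In Algorithm 2.2, for $1\le k\le s$,*

$$e_k=(I-\tilde P_k)e_0,$$

*where $\tilde P_k$ projects onto $\mathcal R(U^{|k})$ along the space*

$$\mathcal R(U^{s-k|})=\mathcal R(A^HV^{|k})^\perp .$$

**Proof.** By (2.2), (2.3), and Theorem 2.5, the formula holds with the projector onto $\mathcal R(U^{|k})$ along

$$\mathcal K_k=\mathcal N\big((V^{|k})^HA\big)=\mathcal R(A^HV^{|k})^\perp .$$

Since $\mathcal K_s=\mathcal N(V^HA)=\{0\}$, the splittings (2.5) for $j=k+1,\ldots,s$ give $\mathcal K_k=\mathcal R(U^{s-k|})$. ∎

In particular $e_s\in\mathcal K_s=\{0\}$, and Theorem 2.3 is proved.

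**Corollary 2.7** [7, Corollary 2.8]. *In Algorithm 2.2, for $1\le k\le s$, the residual $r_k$ is the projection of $r_0$ onto $\mathcal R(V^{|k})^\perp$ along $\mathcal R(AU^{|k})$.*

**Proof.** Apply Theorem 2.5 to $Q_1,\ldots,Q_k$, and use (2.2) and (2.3). ∎

Two remarks complete the connection with [7].

*Least squares.* Stewart passes from errors to residuals by a similarity transformation with $A$. The proof above does not invert $A$, so it applies as written when $m>n$, even if (1.1) is inconsistent. If $\mathcal R(V)=\mathcal R(A)$, it shows that $r_s\perp\mathcal R(A)$. Then for every $y$

$$\|b-Ay\|^2=\|r_s\|^2+\|A(x_s-y)\|^2$$

in the Euclidean norm, and $x_s$ is the least squares solution.

*Corrections.* Three slips in the text of the report [7] have been corrected above. The denominator in its Algorithm 2.2 should be $v_k^HAu_k$, as in the discussion that follows it. In its Corollary 2.8 the projection should be along $\mathcal R(AU^{|k})$ and not along the orthogonal complement; otherwise the two subspaces coincide when $A=U=V=I$. In its description of the block error the two subspaces should be interchanged; otherwise the final error would be $e_0$.

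## 3. Comparison

We list the other routes to Theorem 2.5 together with the work each requires. Throughout, $T$ is the product (1.2).

**1. The original proof.** Stewart first proves the lemma that $P_iT=0$ for $i\le k$. From it he deduces $T^2=T$ and finds $\mathcal R(T)$ by two inclusions. He finds $\mathcal N(T)$ by applying this result to the reversed sequence of adjoints and taking orthogonal complements. An induction then shows that the sum is direct. None of these steps occurs in the proof of §2, which for that reason needs neither an inner product nor finite dimension.

**2. Direct verification.** Adjoints can also be avoided by checking that

$$P_iT=0,\qquad TP_i=0,\qquad T|_{\mathcal K_k}=I,\qquad \mathcal R(I-T)\subset\sum_{i=1}^k\mathcal R(P_i),$$

and then that the ranges are independent. The first and fourth relations are the abstract form of the familiar Petrov–Galerkin conditions. Each check is easy, but there are five of them, and three call on conjugacy separately. In §2 conjugacy is used once, and all five facts are consequences of the theorem.

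**3. Two projectors at a time.** The argument indicated in [1, §2.1] replaces $P_1$ and $P_2$ by $P_1+P_2-P_2P_1$, in our ordering. To obtain the full theorem one must show that this map is idempotent, find its range and null space, and prove that $\mathcal R(P_1)\cap\mathcal R(P_2)=\{0\}$. One must also check that the shortened sequence is again conjugate. These computations arise because a new operator is formed at each stage. A restriction needs none of them, since it is the same projector on a smaller space.

The closest antecedent of (2.5) known to us belongs here. By [5, Proposition 8(i)], a product $PQ$ of projectors is a projector onto $\mathcal R(P)\cap\mathcal R(Q)$ if and only if

$$\mathcal R(Q)=\big(\mathcal R(P)\cap\mathcal R(Q)\big)\oplus\big(\mathcal N(P)\cap\mathcal R(Q)\big).$$

For $Q=I-P_1$ and $P=I-P_2$ this condition is (2.5) with $j=2$. The criterion is derived there from general formulas for kernels and images of products and from the modular law. Our proof uses neither the criterion nor those tools.

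**4. Triangular systems.** Let $S$ map $(y_1,\ldots,y_k)\in\prod_i\mathcal R(P_i)$ to $\sum_i y_i$, and let $Jw=(P_1w,\ldots,P_kw)$. Conjugacy makes $JS$ unit lower triangular, and one verifies that $S(JS)^{-1}J$ is a projector with the required range and null space. This construction appears under a more general hypothesis in [1, §2.6]. It still remains to identify that projector with $I-T$, which takes a forward substitution.

When the ranges are given by the columns of a nonsingular matrix $U$, the decomposition of the space is available from the start and only the forward substitution is left. This is Stewart's second proof of termination, and in that case our proof removes the same components in the same order. For general conjugate projectors the decomposition is part of what must be proved. The single splitting (2.5) supplies both the decomposition and the action of the product.
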